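# A short subgradient-free convergence proof for the extragradient algorithm for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Quoc, Muu and Nguyen on the extragradient algorithm with a smooth, strongly convex regularizer. The bifunction is closed and convex in its second argument, upper semicontinuous in its first, and of Lipschitz type, and the dual problem is assumed solvable. For the original range of the regularization parameter, the iterates are bounded and their cluster points are equilibria. The whole sequence converges if every equilibrium solves the dual problem, in particular for pseudomonotone bifunctions. The proof rests on one lemma, proved from the definition of convexity, and uses neither subdifferential calculus nor joint lower semicontinuity. An example shows that a reference to the dual problem in the original statement has to be read as a reference to the primal one.

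*Keywords:* Equilibrium problem; Extragradient method; Bregman distance; Auxiliary problem principle

*Mathematics Subject Classifications:* 65K10; 90C25; 90C33

## 1. Introduction and the problem statement

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. We study the equilibrium problem [2]

$$\text{find } x^*\in K \text{ with } f(x^*,y)\ge 0\quad\forall y\in K, \tag{PEP}$$

together with its dual

$$\text{find } x^*\in K \text{ with } f(y,x^*)\le 0\quad\forall y\in K. \tag{DEP}$$

Their solution sets are written $K^*$ and $K^d$. The bifunction is *pseudomonotone* if $f(x,y)\ge0$ always implies $f(y,x)\le0$. In that case $K^*\subseteq K^d$ by definition.

The extragradient method is due to Korpelevich [9]. Flåm and Antipin [7] used two proximal steps with Bregman distances in equilibrium programming. Quoc, Muu and Nguyen [16, Theorem 3.2] analysed this scheme under Mastroeni's Lipschitz-type condition [10], with $K^d\neq\emptyset$ in place of monotonicity. Their proof uses normal cones, the Moreau–Rockafellar theorem, two rearrangements of Bregman terms, and the equivalence of (PEP) with an auxiliary equilibrium problem.

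Shorter arguments are known in related settings. For Nemirovski's mirror-prox method [11], Cohen, Sidford and Tian [4, Proposition 1] obtain a regret bound by adding two three-point inequalities. Stonyakin et al. [15] give complexity bounds for a version with bifunctions. Fan, Tan and Li [6, Theorem 1], building on Hieu, Quy and Vy [8], prove convergence of the iterates by keeping the test point of the one-step estimate free and passing to the limit. They assume pseudomonotonicity and regularize by the squared distance on a Hadamard manifold; see Semenov and Vedel [14] for Hadamard metric spaces. Orabona [12, Section 5] gives a recent account of the Bregman argument for Popov's variant on saddle-point problems.

In this article we prove Theorem 3.2 of [16] for all the regularizers, bifunctions and parameters allowed there. We borrow the addition of two inequalities from [4,11] and the free test point from [6]. The simplification is to remove the first-order analysis on which those proofs rely. Instead of writing optimality conditions and converting inner products back into distances, we only compare values of the functions being minimized. One inequality results, and each assertion of the theorem follows from a choice of its test point.

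One correction to the statement is necessary. As printed, part (b) of [16, Theorem 3.2] says that every cluster point solves (DEP), whereas the proof given there concludes that it solves (PEP). The printed clause is false (Example 4.1), so we prove the theorem with (PEP). The linesearch algorithms of [16] are not considered.

Section 2 contains the lemma. Section 3 states the algorithm, proves the theorem and compares the proof with earlier ones. Section 4 gives two examples.

## 2. The auxiliary problem

We work under the following assumptions.

**(A1)** For each $x\in K$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $K$.

**(A2)** $G:\mathbb R^n\to\mathbb R$ is strongly convex with modulus $\beta>0$ on $K$ and continuously differentiable on an open set containing $K$.

**(A3)** There are $c_1,c_2>0$ such that

$$f(x,y)+f(y,z)-f(x,z)\ge-c_1\|y-x\|^2-c_2\|z-y\|^2\quad\forall x,y,z\in K.$$

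By (A2), the Bregman distance

$$L(x,y):=G(y)-G(x)-\langle\nabla G(x),y-x\rangle$$

is continuous on $K\times K$, vanishes on the diagonal, and satisfies

$$L(x,y)\ge\frac\beta2\|y-x\|^2. \tag{2.1}$$

The next lemma is the three-point inequality of Chen and Teboulle [3]. We prove it by the classical device of moving along a segment from the minimizer (compare [5, Chapter II], and [1] for a treatment by directional derivatives). Subtracting $L(u,\cdot)$ at the outset leaves no identity to verify afterwards.

**Lemma 2.1** *Assume (A2). Let $\varphi:K\to\mathbb R$ be convex, let $x\in K$, and let $u$ minimize $h:=\varphi+L(x,\cdot)$ over $K$. Then*

$$h(v)\ge h(u)+L(u,v)\quad\forall v\in K.$$

*Proof* The function $\psi:=h-L(u,\cdot)$ is convex, because $G(\cdot)$ cancels and leaves $\varphi$ plus an affine function. For $t\in(0,1]$ put $u_t:=u+t(v-u)\in K$. Convexity of $\psi$, followed by $h(u_t)\ge h(u)=\psi(u)$, gives

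$$\psi(v)-\psi(u)\ \ge\ \frac{\psi(u_t)-\psi(u)}{t}\ \ge\ -\frac{L(u,u_t)}{t}.$$

The last term tends to $0$ as $t\downarrow0$, by the definition of $\nabla G(u)$. Hence $\psi(v)\ge\psi(u)$, which is the claim. ■

## 3. Convergence of the extragradient algorithm

**Algorithm 1** ([16]) Choose $x^0\in K$ and $\rho>0$. For $k=0,1,2,\dots$ perform the following steps.

*Step 1* Let $y^k$ minimize $\rho f(x^k,\cdot)+L(x^k,\cdot)$ over $K$.

*Step 2* Let $x^{k+1}$ minimize $\rho f(y^k,\cdot)+L(x^k,\cdot)$ over $K$.

These objectives differ from those in [16] only by the constant $G(x^k)$. They are lower semicontinuous and strictly convex. They are also coercive, by (2.1) and because a proper convex function on $\mathbb R^n$ has an affine minorant [13, Section 12]. So each has exactly one minimizer.

In [16] the algorithm stops when $y^k=x^k$. The two programs then coincide and the sequence is constant from $x^k$ on, so we may omit the stopping test.

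**Theorem 3.1** *Assume (A1)–(A3) and $K^d\ne\emptyset$, and let $\{x^k\}$, $\{y^k\}$ be generated by Algorithm 1.*

(a) *For every $x^*\in K^d$ and every $k\ge0$,*

$$L(x^k,x^*)-L(x^{k+1},x^*)\ \ge\ r_k:=\Big(\frac\beta2-\rho c_1\Big)\|y^k-x^k\|^2+\Big(\frac\beta2-\rho c_2\Big)\|x^{k+1}-y^k\|^2 .$$

(b) *If moreover $\rho<\min\{\beta/(2c_1),\beta/(2c_2)\}$ and $f(\cdot,y)$ is upper semicontinuous on $K$ for each $y\in K$, then $\{x^k\}$ is bounded and all its cluster points solve (PEP).*

(c) *If the hypotheses of (b) hold and $K^*\subseteq K^d$, then $\{x^k\}$ converges to a solution of (PEP). The inclusion holds, in particular, when $K^*=K^d$ or when $f$ is pseudomonotone.*

*Proof* Fix $k$ and $p\in K$, and write $x,y,z$ for $x^k,y^k,x^{k+1}$. Apply Lemma 2.1 to Step 1 with $v=z$, and to Step 2 with $v=p$:

$$\begin{aligned}
\rho f(x,z)+L(x,z)&\ge\rho f(x,y)+L(x,y)+L(y,z),\\
\rho f(y,p)+L(x,p)&\ge\rho f(y,z)+L(x,z)+L(z,p).
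\end{aligned}$$

In the sum $L(x,z)$ cancels, leaving

$$\rho f(y,p)+L(x,p)-L(z,p)\ \ge\ L(x,y)+L(y,z)+\rho\,[f(x,y)+f(y,z)-f(x,z)].$$

By (2.1) and (A3), the right-hand side is at least $r_k$. Thus

$$\rho f(y^k,p)+L(x^k,p)-L(x^{k+1},p)\ \ge\ r_k\qquad\forall p\in K. \tag{3.1}$$

(a) Take $p=x^*$ in (3.1) and use $f(y^k,x^*)\le0$.

(b) Both coefficients in $r_k$ are now positive. Fix $x^*\in K^d$. By (a), the nonnegative sequence $\{L(x^k,x^*)\}$ is nonincreasing. Hence $r_k\to0$, and $\{x^k\}$ is bounded by (2.1).

Let $x^{k_i}\to\bar x\in K$. Since $r_k\to0$, also $y^{k_i}\to\bar x$ and $x^{k_i+1}\to\bar x$. For any $p\in K$, the two $L$-terms in (3.1) therefore have the same limit along $\{k_i\}$. By upper semicontinuity and (3.1),

$$f(\bar x,p)\ \ge\ \limsup_{i\to\infty}f(y^{k_i},p)\ \ge\ 0 .$$

So $\bar x\in K^*$.

(c) By (b) there is a cluster point $\bar x\in K^*\subseteq K^d$. The sequence $\{L(x^k,\bar x)\}$ is nonincreasing by (a), and it tends to $0$ along a subsequence by continuity of $L$. Hence it tends to $0$, and (2.1) gives $x^k\to\bar x$. ■

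*Remark 3.1* (Relation to the original statement) Theorem 3.1 contains [16, Theorem 3.2], corrected as explained in Section 1, with the same constants and the same range of $\rho$. The function called $l$ there is $L(\cdot,x^*)$, and (A1) and $K^d\neq\emptyset$ are standing assumptions there. That article formally permits the value $+\infty$ for $f$. However, it also assumes $f(x,\cdot)$ subdifferentiable on $K$, which together with $f(x,x)=0$ forces $f$ to be finite. We have used neither subdifferentiability nor the lower semicontinuity of $f$ on $K\times K$ assumed in [16]. For pseudomonotone $f$ and the squared distance, the latter hypothesis is already absent from [6].

*Remark 3.2* (Two by-products) Two facts that [16] treats separately need no further work.

(i) *The stopping test is valid for every $\rho>0$.* If $y^k=x^k$, then $x^{k+1}=x^k$, and (3.1) reads $f(x^k,p)\ge0$ for all $p\in K$.

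(ii) *Under the hypotheses of (b), $K^d\subseteq K^*$.* Start the algorithm at $x^0=x^*\in K^d$. By (a), $L(x^k,x^*)\le0$, so $x^k=x^*$ for all $k$, and (b) gives $x^*\in K^*$. For pseudomonotone $f$ we thus recover $K^*=K^d$ without Minty's lemma.

*Remark 3.3* (Comparison of proofs) The usual route from a minimizer to an inequality between distances has three stages:

1. Write a first-order optimality condition. For nonsmooth $f$, this needs a sum rule or a subdifferential characterization of the proximal point.
2. Remove the subgradient again by the subgradient inequality.
3. Convert the remaining inner products into distances by the three-point identity or a law of cosines.

All three occur in [16], in [6, Lemma 3 and (3)–(9)] and in [15, Lemma 3.2]. The first and third remain when $f(x,\cdot)$ is affine, as in [4] and [12, Lemma 2]. Here they are replaced by the single display in the proof of Lemma 2.1.

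In addition, (3.1) involves $f$ only through $f(y^k,p)$ with $p$ fixed, so its limit is (PEP) itself. The auxiliary equilibrium problem and the equivalence lemma [16, Lemma 2.2] are therefore not needed. Once the iterates are given, the proof invokes no outside result beyond the Bolzano–Weierstrass theorem and the convergence of bounded monotone sequences.

## 4. Examples

The first example shows that (PEP) cannot be replaced by (DEP) in part (b), even under all the hypotheses of [16].

*Example 4.1* Let $K=[-1,1]$, $f(x,y)=x^2(y-x)$ and $G(x)=x^2/2$. Then $f$ is continuous and affine in $y$, and

$$f(x,y)+f(y,z)-f(x,z)=(y^2-x^2)(z-y)\ge-2|y-x|\,|z-y|\ge-|y-x|^2-|z-y|^2 .$$

So we may take $\beta=c_1=c_2=1$ and $\rho=1/4$. Since $f(y,x^*)=y^2(x^*-y)$, we have $K^d=\{-1\}$.

Start at $x^0=1$. Whenever $0<x^k\le1$, the unconstrained minimizers in both steps lie in $K$, and

$$y^k=x^k-\tfrac14(x^k)^2\in\big[\tfrac34x^k,\,x^k\big),\qquad x^{k+1}=x^k-\tfrac14(y^k)^2\in\big[\tfrac34x^k,\ x^k-\tfrac9{64}(x^k)^2\big].$$

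Thus the stopping test is never met, and $\{x^k\}$ decreases to some $\xi\ge0$ with $\xi\le\xi-\frac9{64}\xi^2$. Hence $\xi=0$. This limit solves (PEP), but it does not solve (DEP), because $f(-1,0)=1$.

The second example shows that the two hypotheses dropped in Remark 3.1 do not follow from the remaining ones.

*Example 4.2* Let $K=\{(s,t)\in\mathbb R^2:s^2\le t\le1\}$ and $G=\frac12\|\cdot\|^2$. Put $\varphi(s,t)=s^2/t-\sqrt t$ for $t>0$, and $\varphi(0,0)=0$. This function is convex and lower semicontinuous on $K$.

The bifunction $f(x,y)=\varphi(y)-\varphi(x)$ satisfies (A1), satisfies (A3) for all $c_1,c_2>0$, and is upper semicontinuous in $x$. Moreover $K^*=K^d=\operatorname{argmin}_K\varphi=\{(0,1)\}$. Theorem 3.1 therefore gives $x^k\to(0,1)$ for every $\rho>0$.

However, $\varphi(0,t)=-\sqrt t$, so $f(x,\cdot)$ has no subgradient at the origin. Also $\varphi(s,s^2)\to1>\varphi(0,0)$ as $s\to0$ with $s\neq0$, so $f$ is not lower semicontinuous on $K\times K$.
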